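# Only Softmax Makes Bayesian Learning Stable in Hebbian Soft Winner-Take-All Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft winner-take-all (WTA) layer is a mixture model whose components are shaped by the neurons' activation function. The SoftHebb plasticity rule was proposed to learn this model for any non-negative increasing activation. We ask for which activations the Bayes-optimal parameters attract the learning dynamics, in the most favourable case, where the input is drawn from the layer's own model. The optimum is always an exact equilibrium. However, among smooth activations, only the exponential, i.e. softmax, makes it linearly stable for all non-degenerate mixtures. For every other smooth non-polynomial activation, every mixture can be approximated by identifiable mixtures whose true parameters are unstable, and on-line learning converges to those parameters with probability zero. This is a case of a uniqueness theorem for plasticity: up to scale, exactly one postsynaptic gain stabilizes all mixtures, namely the logarithmic derivative of the activation. For rectified linear units (ReLU), four well-separated causes already produce an instability that no choice of per-neuron learning rates removes.

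## 1 Introduction

Normative theories of Hebbian plasticity often show that the optimum of a probabilistic model is an equilibrium of a local rule. For the rule to learn the model, that equilibrium must also attract. We show that in soft WTA networks this second requirement determines the rule.

**Hebbian WTA and the choice of activation.** Soft competitive learning has long been connected to maximum likelihood (Nowlan, 1990; Nessler et al., 2013). Moraitis et al. (2021) developed this connection for conventional rate neurons in SoftHebb. They argued that their rule remains optimal when the exponential is replaced by any non-negative increasing function, including ReLU and rectified polynomials. Their argument locates an equilibrium, assuming symmetric components with small overlap, and examines stability for the norm of the weights. The multilayer networks of Journé et al. (2022) use other activations in the forward pass, but keep softmax in the plasticity.

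**Learning mixtures by weighted means.** SoftHebb moves each weight vector towards a posterior-weighted mean of the inputs. For the exponential, this is the update of expectation-maximization (EM) for von Mises–Fisher mixtures (Banerjee et al., 2005), whose local convergence is covered by classical theory (Redner & Walker, 1984; Xu & Jordan, 1996). For other activations it is an on-line expectation-solution algorithm (Elashoff & Ryan, 2004).

Earlier results suggest that the difference might be harmless. Gauss's principle on the sphere says that the mean direction is the maximum-likelihood estimate only for the exponential (Bingham & Mardia, 1975; Duerinckx & Ley, 2012), but for a single cause the mean direction is consistent with any increasing activation. Qian et al. (2019) proved global convergence of EM with a weighted-mean update for balanced mixtures of two rotation-invariant log-concave densities. Non-gradient plasticity is known to destabilize solutions when the signs of some synaptic updates are reversed (Ninou et al., 2025), but SoftHebb has no such reversal. To our knowledge, the activations for which it is stable have not been determined.

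**Our contributions.** We determine them among all smooth activations, in every input dimension $n\ge3$. For smooth non-polynomial activations we also classify every modification of SoftHebb by a continuous postsynaptic gain. The stability of the one successful gain follows from a standard Fisher-information argument. Our main result is the converse: all other gains fail, and any gain not proportional to it is unstable on a dense set of mixtures. We then transfer the instability to the stochastic algorithm, and treat ReLU by explicit calculation.

## 2 Theoretical Results

**Overview of the derivation.** We first linearize learning at the true parameters. The Jacobian pairs the functions through which the plasticity measures the model's error with the functions by which the weights can change the model. When the two families agree, the pairing is a Gram matrix and learning is stable. When they differ, we consider a rare cause with a close neighbour. Its restoring force has a term linear in the neighbour's displacement, so that one of two opposite displacements reverses the force. Most of the work is to show that this term cannot always vanish. All proofs are in Section 4.

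Throughout, $n\ge3$, $\mathbb S$ is the unit sphere of $\mathbb R^n$, and $\sigma$ is its uniform probability measure.

**Definition 2.1 (The network and its plasticity).** An *activation* is a locally Lipschitz, non-decreasing function $h:\mathbb R\to[0,\infty)$ with $h(1)>h(-1)$. It is *smooth* if $h'$ is locally Lipschitz. The words "polynomial" and "exponential" refer to its restriction to $[-1,1]$. We scale $h$ so that $f_w(x)=h(w\cdot x)$ satisfies $\int f_w\,d\sigma=1$ for $w\in\mathbb S$.

A layer of $K$ neurons has weights $w_k\in\mathbb S$ and biases $w_{0k}$, which encode priors $\pi_k=e^{w_{0k}}$. With $\theta=(\pi_k,w_k)_{k\le K}$, put

$$u_k=w_k\cdot x,\qquad q_\theta(x)=\sum_l\pi_lh(u_l),\qquad y_k=\frac{\pi_kh(u_k)}{q_\theta(x)}.$$

Quotients by $q_\theta(x)$ are set to zero where it vanishes. Given a bounded measurable *profile* $a$ on $[-1,1]$, the plasticity is

$$\Delta w_k=\eta\,\frac{\pi_ka(u_k)}{q_\theta(x)}\,(x-u_kw_k),\qquad \Delta w_{0k}=\eta\,(y_ke^{-w_{0k}}-1).\tag{1}$$

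*SoftHebb* is the case $a=h$, in which $\Delta w_k=\eta y_k(x-u_kw_k)$. The profile $a=gh$ multiplies that update by a postsynaptic gain $g(u_k)$.

**Definition 2.2 (The input assumptions).** A *mixture* is a parameter $\theta^*$ whose priors sum to one. The inputs are independent, with density $p=q_{\theta^*}$ relative to $\sigma$, and the network has the correct number of neurons. The *mixing measure* is $\sum_k\pi_k^*\delta_{w_k^*}$.

The mixture is *regular* if $p>0$ everywhere and $w_k^*\ne\pm w_l^*$ for $k\neq l$. It is *identifiable* if the only $K$-component mixtures with density $p$ are its relabellings. These are then the only mixtures of that size that minimize the Kullback–Leibler divergence from the input.

### 2.1 The optimal parameters are an exact equilibrium

Averaging (1) over the input gives the *mean dynamics*

$$\dot w_k=\mathbb E[\Delta w_k]/\eta,\qquad\dot\pi_k=\mathbb E[y_k]-\pi_k$$

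on the $Kn$-dimensional manifold $((0,\infty)\times\mathbb S)^K$. For $v\perp w$, define

$$A_{w,v}(x)=a(w\cdot x)\,v\cdot x,\qquad B_{w,v}(x)=h'(w\cdot x)\,v\cdot x,\qquad\langle\varphi,\psi\rangle_q=\int\frac{\varphi\psi}{q}\,d\sigma .$$

**Theorem 2.3 (Equilibrium and linearization).** *Suppose that $p>0$ everywhere, or that $a=h$ and $p>0$ almost everywhere. Then $\theta^*$ is an equilibrium of the mean dynamics. Omitting stars, its Jacobian $J$ is given by*

$$\delta\dot\pi_k=-\pi_k\langle f_{w_k},\delta q\rangle_p,\qquad v\cdot\delta\dot w_k=-\pi_k\langle A_{w_k,v},\delta q\rangle_p\quad(v\perp w_k),\tag{2}$$

*where $\delta q=\sum_l(\delta\pi_l\,f_{w_l}+\pi_lB_{w_l,\delta w_l})$.*

We call the mixture *linearly stable* if all eigenvalues of $J$ have negative real part, and *unstable* if one has positive real part.

### 2.2 Stability determines the plasticity rule

**Theorem 2.4 (Unstable mixtures are dense).** *Let $h$ be a smooth non-polynomial activation. Let $a$ be continuous and not a constant multiple of $h'$ on $[-1,1]$. Let $\mathcal O$ be any non-empty weakly open set of probability measures on $\mathbb S$. For every sufficiently large $K$, there is a non-empty open set of $K$-component mixtures that are regular, identifiable and unstable, and whose mixing measures lie in $\mathcal O$.*

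This applies to SoftHebb with the sigmoid, with softplus, and with $\max(u,0)^r$ for $r\ge2$. Since $a$ can be rescaled, it holds for every fixed ratio between the learning rates of weights and biases. The excluded profile gives a rule that is as local as SoftHebb:

$$\boxed{\Delta w_{ik}=\eta\,y_k\,\frac{h'(u_k)}{h(u_k)}\,(x_i-u_kw_{ik})}\tag{3}$$

Silent neurons are not updated. This is the likelihood gradient on the sphere.

**Theorem 2.5 (The stable rule).** *Let $h$ be any non-polynomial activation, and $a=\lambda h'$. A regular mixture is linearly stable if and only if $\lambda>0$.*

**Theorem 2.6 (Characterization of softmax).** *Let $h$ be a smooth activation.*

1. *SoftHebb makes every regular mixture linearly stable if and only if $h(u)\propto e^{\beta u}$ for some $\beta>0$.*
2. *If $h$ is non-polynomial, a continuous profile $a$ makes every regular mixture linearly stable if and only if $a=\lambda h'$ with $\lambda>0$.*

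### 2.3 On-line learning does not find an unstable optimum

The next result concerns the discrete algorithm, without explicit normalization of the weights.

**Theorem 2.7 (Failure of consistency).** *Let $h$ be smooth or ReLU, and let $\theta^*$ be a regular mixture that is unstable under SoftHebb. Run SoftHebb from any initialization, with deterministic rates $\eta_t>0$ such that $\sum_t\eta_t^2<\infty$. The probability of converging to $\theta^*$ or to a relabelling of it is zero.*

## 3 Explicit Results for Rectified Linear Units

### 3.1 Four causes suffice, at all learning rates

ReLU is not smooth, but it admits an explicit counterexample that needs neither rare nor nearly coincident causes.

**Theorem 3.1 (An unstable ReLU layer).** *Let $h(u)\propto\max(u,0)$ and $0<\gamma_1<\gamma_2<\pi/2$. Consider the mixture with weights*

$$w_{1\pm}=(-\cos\gamma_1,\pm\sin\gamma_1,0,\dots,0),\qquad w_{2\pm}=(\cos\gamma_2,\pm\sin\gamma_2,0,\dots,0)$$

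*and priors $\pi_{i\pm}=\pi_i$, where $\pi_2\cos\gamma_2>\pi_1\cos\gamma_1$. The SoftHebb Jacobian has a positive eigenvalue of multiplicity at least $n-2$.*

*This remains true if every neuron has its own positive learning rates, and if the biases are frozen at their true values. The mixture is also an unstable fixed point of the batch iteration $\pi_k\leftarrow\mathbb E[y_k]$, $w_k\leftarrow\mathbb E[y_kx]/\|\mathbb E[y_kx]\|$.*

*Moreover, there are regular identifiable ReLU mixtures that are unstable, so that Theorem 2.7 applies to them.*

For example, take causes at angles $\pm60^\circ$ with prior $0.4$ each, and at $\pm150^\circ$ with prior $0.1$ each.

### 3.2 Centred inputs leave many directions uncorrected

A second defect concerns every centred regular mixture with sufficiently many components.

**Theorem 3.2 (Loss of rank).** *Suppose that $h(u)-h(-u)$ is linear in $u$, as it is for ReLU and softplus. At every regular mixture with $\sum_k\pi_kw_k=0$, the $Kn\times Kn$ SoftHebb Jacobian satisfies*

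$$\operatorname{rank}J\le K+\tfrac12n(n+3)-1 .$$

At the layer size used for MNIST by Moraitis et al. (2021), $n=784$ and $K=2000$, the kernel of $J$ has more than 80% of the dimension of the parameter space. Under rule (3) the same mixtures are linearly stable, so the defect belongs to the plasticity and not to the model.

## 4 Methods

### 4.1 Proofs of theoretical results

**Proof of Theorem 2.3.** We have $\int f_w\,d\sigma=1$, and $\int a(w\cdot x)(x-(w\cdot x)w)\,d\sigma=0$ by symmetry around $w$. The mean dynamics can therefore be written

$$\dot\pi_k=\pi_k\int\frac{f_{w_k}}{q_\theta}(p-q_\theta)\,d\sigma,\qquad\dot w_k=\pi_k\int\frac{a(u_k)(x-u_kw_k)}{q_\theta}(p-q_\theta)\,d\sigma .$$

Both vanish at $\theta^*$. Under either hypothesis, the two quotients are uniformly bounded near $\theta^*$ and converge in measure as $\theta\to\theta^*$. Since $h$ is Lipschitz on $[-1,1]$, we have $q_\theta-p=\delta q+o(\|\delta\theta\|)$ in $L^2(\sigma)$. This gives (2). ∎

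Rotations act continuously on $L^2(\sigma)$, so $J$ is continuous on the set of mixtures with $p>0$. Also, $-J$ is the composition of $\delta\theta\mapsto\delta q$ with a map from functions to parameters. Composing in the other order, the non-zero eigenvalues of $-J$ are those of the finite-rank operator

$$L\psi=\sum_k\pi_k\langle f_{w_k},\psi\rangle_p\,f_{w_k}+\sum_k\pi_k^2\sum_{v}\langle A_{w_k,v},\psi\rangle_p\,B_{w_k,v},\tag{4}$$

where $v$ runs through an orthonormal basis of $w_k^\perp$.

Let $\mathcal H_j$ be the space of spherical harmonics of degree $j$. We use two classical facts (see Groemer, 1996).

- *Funk–Hecke formula.* There are numbers $\hat h_j$ such that $\int f_zY\,d\sigma=\hat h_jY(z)$ for all $Y\in\mathcal H_j$ and $z\in\mathbb S$.
- *Funk's theorem.* A continuous function on the two-dimensional sphere whose integral over every great circle vanishes is odd. By restriction to two-dimensional great spheres, the same holds on $\mathbb S$.

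Let $\Lambda=\{j:\hat h_j\ne0\}$. The closed span of the $f_z$ in $L^2(\sigma)$ is $\mathcal V=\bigoplus_{j\in\Lambda}\mathcal H_j$. If $h$ is non-polynomial, $\Lambda$ is infinite. The following use of high degrees is familiar from the theory of strictly positive definite kernels (Chen et al., 2003).

**Lemma 4.1 (Independence).** *Let $h$ be non-polynomial.*

1. *If $z_1,\dots,z_m\in\mathbb S$ are pairwise non-parallel and $\sum_k(\alpha_kf_{z_k}+B_{z_k,v_k})=0$, then all $\alpha_k$ and $v_k$ vanish. In particular, a finite-dimensional space contains $f_z$ for only finitely many $z$.*
2. *A regular mixture is identifiable if no non-empty subfamily of the vectors $\pi_kw_k$ sums to zero.*

**Proof.** (1) For all but finitely many unit vectors $e\perp z_1$, the plane spanned by $z_1$ and $e$ contains no other $z_k$. Integrate the relation against $Y(x)=(z_1\cdot x+\mathrm i\,e\cdot x)^j$, with $j\in\Lambda$. This gives $\alpha_1+\mathrm ij\,e\cdot v_1=O(jr^j)$ for some $r\in(0,1)$. Letting $j\to\infty$ and varying $e$ gives $\alpha_1=0$ and $v_1=0$. The other indices are treated alike.

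(2) Let another $K$-component mixture have the same density, and let it put total priors $m_\pm$ at $\pm w_k$. The same test gives $m_++(-1)^jm_-\to\pi_k$ along $\Lambda$. Each of the $K$ pairs $\pm w_k$ thus carries one of its components, hence exactly one, with prior $\pi_k$. Since $\hat h_1>0$, equality of the means shows that the $\pi_kw_k$ whose signs were reversed sum to zero. So no sign was reversed. ∎

**Proof of Theorem 2.4.** It suffices to find one unstable mixture with $p>0$ and mixing measure in $\mathcal O$, where repeated weight vectors are allowed. Indeed, transferring a tiny part of a prior to a duplicate neuron changes (4) arbitrarily little, which gives examples for every larger $K$. Instability is an open condition, and by Lemma 4.1 the regular identifiable mixtures contain an open dense subset of those with $p>0$.

We assume that no such mixture exists, and deduce that $a$ is a multiple of $h'$.

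Fix $w\in\mathbb S$ and an orthonormal basis $e_1,\dots,e_{n-1}$ of $w^\perp$. Write $A_i=A_{w,e_i}$, $B_i=B_{w,e_i}$ and $z_i(t)=w\cos t+e_i\sin t$. Since $h'$ is Lipschitz on $[-1,1]$, dominated convergence gives

$$f_{z_1(t)}=f_w+tB_1+\tfrac12t^2C+o(t^2)\quad\text{in }L^2(\sigma),\tag{5}$$

where $C=h''(u)(e_1\cdot x)^2-uh'(u)$ and $u=w\cdot x$. The functions $B_i$ and $C$ belong to $\mathcal V$.

For a finite set $S\subset\mathbb S$ containing $w$, let

$$E_S=\operatorname{span}\{f_s:s\in S\},\qquad U_S=E_S+\operatorname{span}\{B_1,\dots,B_{n-1}\}.$$

Both spaces consist of continuous functions. Call $S$ *admissible* if the functions $f_s$ $(s\in S)$, $B_1,\dots,B_{n-1}$ and $C$ are linearly independent.

The set $\{w\}$ is admissible. To see this, test a relation $\alpha f_w+B_{w,v}+\beta C=0$ against $(w\cdot x+\mathrm i\,e_1\cdot x)^j$. This gives $\alpha+\mathrm ij\,e_1\cdot v-\beta j^2=0$ for all $j\in\Lambda$, so $\beta=0$ and Lemma 4.1 applies. By that lemma, an admissible set stays admissible when we add any one point outside a finite exceptional set.

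Let $Q_S$ be the set of strictly positive functions $q=\sum_{s\in S}\alpha_sf_s$, with $\alpha_s\ge0$, for which the normalization of $\sum_s\alpha_s\delta_s$ lies in $\mathcal O$. Note that $Q_S\subset Q_{S'}$ when $S\subset S'$. Given $q$, orthogonality refers to $\langle\cdot,\cdot\rangle_q$, whose norm is equivalent to that of $L^2(\sigma)$. We write $\Pi_X$ for the orthogonal projection onto $X$, and $P_q$ for the one onto $\mathcal V$.

*Step 1. For every finite $S\ni w$ and every $q\in Q_S$,*

$$\sum_{i=1}^{n-1}\langle A_i,(I-\Pi_{E_S})B_i\rangle_q\ge0.\tag{6}$$

By scaling and continuity in $q$, we may assume that the $\alpha_s$ are positive and sum to one. Place one neuron at $w$ with prior $\sqrt\gamma<\alpha_w$. Divide the remaining mass at each $s\in S$ equally among $m$ neurons. This mixture has density $q$, so all eigenvalues of its operator (4) have non-negative real part.

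These operators take values in one finite-dimensional space, spanned by the $f_s$ and $B_{s,v}$ with $s\in S$, and we restrict them to it. The weight terms of the divided neurons total $O(1/m)$. As $m\to\infty$, the operators therefore converge to $L_0+\gamma L_1$, where

$$L_0\psi=\sum_s\alpha_s\langle f_s,\psi\rangle_qf_s,\qquad L_1\psi=\sum_i\langle A_i,\psi\rangle_qB_i .$$

The eigenvalues of the limit also have non-negative real part. The operator $L_0$ is self-adjoint with range $E_S$. If it has no kernel, the sum in (6) is zero. Otherwise, first-order perturbation theory (Kato, 1966, §II.2) shows that the eigenvalues of $L_0+\gamma L_1$ that tend to zero with $\gamma$ have sum

$$\gamma\operatorname{tr}\big((I-\Pi_{E_S})L_1\big)+O(\gamma^2).$$

The trace is the sum in (6), which must therefore be non-negative.

*Step 2. For every admissible $S$ and every $q\in Q_S$,*

$$\langle A_1,(I-\Pi_{U_S})C\rangle_q=0.\tag{7}$$

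Here we let components merge, which exposes a second derivative, as in the theory of overfitted mixtures (Chen, 1995). Apply (6) to $S\cup\{z_1(t_1),\dots,z_{n-1}(t_{n-1})\}$, with the same $q$. The corresponding space is spanned by $E_S$ and the difference quotients $D_i(t_i)=(f_{z_i(t_i)}-f_w)/t_i$. These tend to the $B_i$, which are independent modulo $E_S$, so the projections converge as well.

Fix a small $t_1=t\ne0$ and let the other $t_i$ tend to zero. Let $\Pi_t$ project onto $E_S+\operatorname{span}\{D_1(t),B_2,\dots,B_{n-1}\}$. Only the first term of (6) survives, so $\langle A_1,(I-\Pi_t)B_1\rangle_q\ge0$.

By (5), $B_1=D_1(t)-\frac t2C+o(t)$. Since $\Pi_t\to\Pi_{U_S}$, we obtain

$$-\tfrac t2\langle A_1,(I-\Pi_{U_S})C\rangle_q+o(t)\ge0 .$$

This holds for both signs of $t$, which proves (7).

*Step 3. For every admissible $S$ and every $q\in Q_S$,*

$$P_qA_1\in U_S.\tag{8}$$

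Write $\tilde\psi=(I-\Pi_{U_S})\psi$. If (8) fails, $\tilde A_1$ is not orthogonal to $\mathcal V$, so it is not orthogonal to some $\tilde f_z$. The vector $\tilde C$ is a non-zero element of $\mathcal V$, so it too is not orthogonal to some $\tilde f_{z'}$.

The continuous family $\tilde f_z$ vanishes at only finitely many points. Their complement in $\mathbb S$ is connected because $n\ge3$, and sufficiently close members of the family there are non-orthogonal. Hence there is a finite chain

$$\zeta_0=\tilde A_1,\quad\zeta_1=\tilde f_{s_1},\ \dots,\ \zeta_m=\tilde f_{s_m},\quad\zeta_{m+1}=\tilde C\qquad(m\ge0)$$

whose consecutive members are non-orthogonal. Take a shortest one. Its non-consecutive members are orthogonal, so the matrix $(\langle\zeta_i,\zeta_{k+1}\rangle_q)_{0\le i,k\le m}$ is triangular with non-zero diagonal.

Thus $\zeta_1,\dots,\zeta_{m+1}$ are independent, and no non-zero vector in their span is orthogonal to all of $\zeta_0,\dots,\zeta_m$. By the independence, $S'=S\cup\{s_1,\dots,s_m\}$ is admissible, and $(I-\Pi_{U_{S'}})C$ is a non-zero vector in that span. It is orthogonal to $U_S$ and to $\zeta_1,\dots,\zeta_m$ by construction. By (7) for $S'$, it is orthogonal to $A_1$, hence to $\zeta_0$. This is a contradiction.

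*Step 4. For admissible $S$ and $q\in Q_S$, put $R=A_1-P_qA_1$, and define $T\psi=P_q(R\psi/q)$ on $\mathcal V$. There is a real constant $c$ such that*

$$(T-c)\,\mathcal V\subset U_S.\tag{9}$$

By (8), $R$ is continuous, so $T$ is bounded and self-adjoint. Let $\Omega$ be the set of $z\notin S$ for which $S\cup\{z\}$ is admissible. Its complement is finite.

For $z\in\Omega$ and small $t\ge0$, the function $q_t=q+tf_z$ lies in $Q_{S\cup\{z\}}$. By (8), $P_{q_t}A_1$ is the $\langle\cdot,\cdot\rangle_{q_t}$-projection of $A_1$ onto the fixed finite-dimensional space $U_{S\cup\{z\}}$. Hence $R_t=A_1-P_{q_t}A_1$ is differentiable in $t$ in the supremum norm, and its derivative $\dot R$ at zero lies in that space. Differentiating the identity $\int R_t\psi/q_t\,d\sigma=0$, for $\psi\in\mathcal V$, gives

$$Tf_z=\dot R\in U_S+\mathbb Rf_z.\tag{10}$$

So $Tf_z=c(z)f_z$ modulo $U_S$, for a continuous function $c$ on $\Omega$. Suppose that $c$ takes two different values. It then takes every intermediate value $c_0$ infinitely often, because no finite set disconnects $\mathbb S$. By Lemma 4.1 the corresponding $f_z$ span an infinite-dimensional space. The operator $T-c_0$ maps this space into $U_S$, and so has a kernel.

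A self-adjoint operator on a separable Hilbert space has only countably many eigenvalues. Therefore $c$ is constant, and (9) follows by density.

*Step 5. The continuous function $N=(R-cq)/q^2$ satisfies $N(-x)=-N(x)$.*

We use harmonics that concentrate on a great circle, a device from spectral theory on spheres (Guillemin, 1978). For orthonormal $e,e'$, let $Y_j$ be $(e\cdot x+\mathrm i\,e'\cdot x)^j$, normalized in $L^2(\sigma)$. As $j\to\infty$ in $\Lambda$, these functions tend weakly to zero in the complexification of $\mathcal V$. The measures $|Y_j|^2d\sigma$ tend to the uniform measure on the great circle through $e$ and $e'$. Since $T-c$ is bounded and has finite rank,

$$\int N|Y_j|^2\,d\sigma=\int\frac{\big((T-c)Y_j\big)\,\overline{Y_j}}{q}\,d\sigma\longrightarrow0 .$$

So $N$ has zero mean on every great circle, and Funk's theorem applies.

*Step 6. If moreover $q(x)\ne q(-x)$ almost everywhere, then $A_1\in U_S$.*

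Apply Steps 4 and 5 to $S\cup\{z\}$ and $q_t$, with $z\in\Omega$. The functions $N_t=(R_t-c_tq_t)/q_t^2$ are all odd. In particular $\int N_t\,d\sigma=0$, which determines $c_t$ and shows that it is differentiable. The derivative at zero is odd too, and by (10) it equals

$$\dot N=\frac{(T-c)f_z-\dot c\,q}{q^2}-\frac{2Nf_z}{q}.$$

The numerator of the first term lies in $U_S$. Hence the even part of $Nf_z/q$ lies in the finite-dimensional space of even parts of the functions $\varphi/q^2$, $\varphi\in U_S$. By linearity and density, so does the even part of $N\psi/q$ for every $\psi\in\mathcal V$.

Since $n\ge3$, we can choose $j\in\Lambda$ with $\dim\mathcal H_j>\dim U_S$. For some non-zero $Y\in\mathcal H_j$, the even part of $NY/q$ then vanishes:

$$N(x)\,Y(x)\left(\frac1{q(x)}-\frac{(-1)^j}{q(-x)}\right)=0 .$$

The last two factors are non-zero almost everywhere. So $N=0$, and $A_1=P_qA_1+cq\in U_S$.

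*Step 7. Conclusion.*

Adding points one at a time, construct arbitrarily fine nets $S,S'$ of $\mathbb S$ such that $S\cap S'=\{w\}$ and $S\cup S'$ is admissible. A sufficiently fine net supports a measure in $\mathcal O$. Since $h(1)>h(-1)$, it also contains, for every $x$, a point $s$ with $f_s(x)>f_s(-x)\geq 0$.

Thus a non-empty open set of positive coefficients $(\alpha_s)$ gives members of $Q_S$. For each $x$, the difference $q(x)-q(-x)$ is a non-zero linear form in these coefficients. By Fubini's theorem, almost every choice satisfies the hypothesis of Step 6. The same holds for $S'$. Therefore

$$A_1\in U_S\cap U_{S'}=\operatorname{span}\{f_w,B_1,\dots,B_{n-1}\}.$$

Reflection in $e_1^\perp$ reverses the signs of $A_1$ and $B_1$ and fixes the other spanning functions. Hence $A_1=\lambda B_1$ for some $\lambda$. This means $a=\lambda h'$ on $[-1,1]$, contrary to the hypothesis. ∎

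**Proof of Theorem 2.5.** By (2), $J=-D\mathcal F$. Here $\mathcal F$ is the Gram matrix, for $\langle\cdot,\cdot\rangle_p$, of the functions $f_{w_k}$ and $\pi_kB_{w_k,v}$. The matrix $D$ is diagonal, with entries $\pi_k$ for the priors and $\lambda$ for the weights. By Lemma 4.1, $\mathcal F$ is positive definite. So $J$ is similar to the symmetric matrix $-\mathcal F^{1/2}D\mathcal F^{1/2}$, which is negative definite exactly when $\lambda>0$. ∎

**Proof of Theorem 2.6.** Part 2 combines Theorems 2.4 and 2.5. For non-polynomial $h$, part 1 follows by solving $h=\lambda h'$. If $h$ is a polynomial, $\delta q$ lies in a finite-dimensional space that does not depend on $K$. Then $J$ is singular for all large $K$. Regular mixtures exist for such $K$ because $h(1)>0$, and they are not linearly stable. ∎

**Proof of Theorem 2.7.** We use the following case of Theorem 2.2.4 of Raimond & Tarrès (2023), which extends Pemantle (1990).

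> Let $X_{t+1}=X_t+\eta_{t+1}(F(X_t)+\varepsilon_{t+1})$, where the $\eta_t>0$ are deterministic, $\sum\eta_t^2<\infty$, and the $\varepsilon_t$ are conditionally square-integrable martingale increments. Suppose that $F(x^*)=0$, that $DF$ is Lipschitz near $x^*$, and that $DF(x^*)$ has an eigenvalue with positive real part. Let a superscript $+$ denote spectral projection onto the unstable subspace. Suppose that, on the event $X_t\to x^*$, the increments and their conditional fourth moments are bounded, and $\liminf_t\mathbb E[\|\varepsilon_{t+1}^+\|^2\mid\text{past}]>0$. Then that event has probability zero.

Take $X_t=(w_{0k},w_k)_k\in\mathbb R^{K(n+1)}$, and let $F$ be the mean update divided by $\eta$. Near $\theta^*$ the updates are uniformly bounded, and $q_\theta$ is bounded away from zero. So $DF$ is Lipschitz there when $h$ is smooth. The same holds for ReLU, because $w\mapsto\mathbf 1\{w\cdot x>0\}$ is Lipschitz into $L^1(\sigma)$ near $\mathbb S$.

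On the tangent space of the unit-weight manifold, $DF(\theta^*)$ is $J$, up to the change of variables $\delta\pi_k=\pi_k\delta w_{0k}$. Let $\delta\theta$ be a complex eigenvector there, with eigenvalue $\omega$ and $\operatorname{Re}\omega>0$.

It remains to check the noise. Summing the first equation of (2) gives

$$\omega\sum_k\delta\pi_k=-\int\delta q\,d\sigma=-\sum_k\delta\pi_k,$$

so $\int\delta q\,d\sigma=0$. Let $G(x)=\big(f_{w_k}(x)/p(x)-1,\ y_k(x-u_kw_k)\big)_k$ be the single-example update at $\theta^*$, divided by $\eta$. It has mean zero. Equation (2) now reads $\omega\,\delta\theta=-\int G\,\delta q\,d\sigma$.

Projecting onto the unstable subspace shows that $G^+$ is not almost everywhere zero. Its variance is therefore positive, and stays bounded below at nearby parameters by continuity. The quoted theorem applies to $\theta^*$ and to each of its finitely many relabellings. ∎

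### 4.2 Details to the explicit results (Section 3)

**Proof of Theorem 3.1.** The density $p$ is positive except where $x_1=x_2=0$, so Theorem 2.3 applies. Let $e$ be a unit vector orthogonal to the plane of the weights. Perturb by $\delta w_l=\xi_le$ and $\delta\pi_l=0$. Then $\delta q$ changes sign under reflection in $e^\perp$, so by (2) these perturbations form an invariant subspace.

The outputs $y_k$ depend only on the polar angle $\vartheta$ of $(x_1,x_2)$. On this subspace, therefore,

$$\dot\xi=-\kappa\,M\operatorname{diag}(\pi)\,\xi,\qquad M_{kl}=\int_0^{2\pi}y_k\,\chi_l\,d\vartheta,\qquad\chi_l=\mathbf 1\{u_l>0\},$$

with a constant $\kappa>0$. We will show that $\det M<0$.

Reflection of $x_2$ splits $M$ into two $2\times2$ blocks,

$$M^\pm_{ij}=\int_0^\pi(y_{i+}\pm y_{i-})(\chi_{j+}\pm\chi_{j-})\,d\vartheta .$$

Parametrize the half-circle by $(x_1,x_2)\propto(t,1)$, so that the measure is $dt/(1+t^2)$. Put $c_i=\cos\gamma_i$, $s_i=\sin\gamma_i$ and $t_i=s_i/c_i$. We use the identity

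$$\max(ct+s,0)+\max(ct-s,0)=ct+\max(s,|ct|)\qquad(s>0).$$

It shows that the denominator of the outputs, evaluated at $(t,1)$ with the unscaled ReLU, is $Z=Z_0(1+\epsilon)$, where

$$Z_0(t)=\sum_{i=1}^2\pi_i\max(s_i,c_i|t|),\qquad\epsilon(t)=\frac{(\pi_2c_2-\pi_1c_1)\,t}{Z_0(t)} .$$

The function $\epsilon$ is odd and satisfies $|\epsilon|<1$. By the hypothesis on the priors, it is positive and strictly increasing on $(0,t_2)$.

*The block $M^+$.* Let $\bar y_i=y_{i+}+y_{i-}$ and $\bar\chi_i=\chi_{i+}+\chi_{i-}$. As functions of $t$, both $\bar y_1$ and $\bar\chi_1$ are non-increasing, while $\bar y_2$ and $\bar\chi_2$ are non-decreasing. Expanding the determinant gives

$$\det M^+=\iint_{t<t'}\big[\bar y_1(t)\bar y_2(t')-\bar y_2(t)\bar y_1(t')\big]\big[\bar\chi_1(t)\bar\chi_2(t')-\bar\chi_2(t)\bar\chi_1(t')\big]\frac{dt\,dt'}{(1+t^2)(1+t'^2)} .$$

Both brackets are non-negative, and they equal $1$ and $4$ when $t<-t_2$ and $t'>t_2$. So $\det M^+>0$.

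*The block $M^-$.* Let $r_i(t)$ be $t/t_i$ clipped to $[-1,1]$. Almost everywhere,

$$\chi_{j+}-\chi_{j-}=\mathbf 1\{|t|<t_j\},\qquad y_{1+}-y_{1-}=\frac{\pi_1s_1(1-r_1)}{Z},\qquad y_{2+}-y_{2-}=\frac{\pi_2s_2(1+r_2)}{Z}.$$

Adding the contributions of $t$ and $-t$ gives $M^-_{1j}=\pi_1s_1\int_0^{t_j}\rho\,d\nu$ and $M^-_{2j}=\pi_2s_2\int_0^{t_j}d\nu$, where

$$d\nu=\frac{2(1-r_2\epsilon)\,dt}{Z_0\,(1-\epsilon^2)(1+t^2)},\qquad\rho=\frac{1+r_1\epsilon}{1-r_2\epsilon}.$$

The measure $\nu$ has positive density, and $\rho$ is strictly increasing on $(0,t_2)$. Since $t_1<t_2$, the $\nu$-average of $\rho$ over $[0,t_1]$ is smaller than its average over $[0,t_2]$. This says that $\det M^-<0$.

Hence $\det M<0$. For every positive diagonal matrix $D$ of learning rates, $DM\operatorname{diag}(\pi)$ has negative determinant, and thus a negative real eigenvalue. Each of $n-2$ orthogonal choices of $e$ then gives the same positive eigenvalue of the Jacobian. The subspace involves no biases, so their rates are irrelevant.

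The batch iteration has linearization $I+\tilde DJ$, where $\tilde D$ divides the weight components of neuron $k$ by $\mathbb E[y_ku_k]>0$. It therefore has an eigenvalue greater than one.

Finally, add components at the positive and negative coordinate vectors, with small priors, and renormalize. The density becomes strictly positive. By (2), the rows of $J$ for neuron $k$ are integrals of $y_k$ against bounded functions. As the added priors tend to zero, dominated convergence shows that their rows tend to zero and that the original block tends to its previous value. So an eigenvalue with positive real part persists. A further small perturbation makes the mixture regular and identifiable, by Lemma 4.1. ∎

**Proof of Theorem 3.2.** Write $h(u)-h(-u)=2\alpha u$. The odd part of $q_\theta$ is $\alpha(\sum_k\pi_kw_k)\cdot x$, so $p$ is even. Impose the following linear conditions on $\delta\theta$:

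- the first variation of $\sum_k\pi_kw_k$ vanishes ($n$ conditions);
- $\langle Y,\delta q\rangle_p=0$ for all $Y\in\mathcal H_2$ ($n(n+1)/2-1$ conditions);
- $\langle f_{w_k},\delta q\rangle_p=0$ for all $k$ ($K$ conditions).

The first group makes $\delta q$ even. Only the even part of $A_{w_k,v}$ then contributes to (2). That part is $\alpha(w_k\cdot x)(v\cdot x)$, which lies in $\mathcal H_2$ because $v\perp w_k$. The other two groups now give $J\,\delta\theta=0$, and counting the conditions proves the bound. ∎

## 5 Discussion

The activation and the plasticity of a Bayesian WTA layer cannot be chosen independently. Every profile has the optimal parameters as an equilibrium, so equilibrium calculations cannot distinguish between rules. For smooth non-polynomial activations, stability leaves only rule (3), up to its learning rate. That rule is SoftHebb exactly when the activation is exponential. This supports the choice of Journé et al. (2022) to retain softmax in the plasticity. It also supplies the correction for circuits that normalize a different nonlinearity. For ReLU and rectified powers, the corrected update of an active neuron is proportional to $y_k(x/u_k-w_k)$.

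Our results have limitations. They are local, and do not identify where learning goes instead. In particular, the learned density could remain close to the true one. Theorem 2.4 gives no bound on the number of neurons or on the growth rate. Its construction uses rare and nearly coincident causes, plastic biases, and a learning rate shared across neurons. Theorem 3.1 removes all of these features for ReLU, and we do not know whether they can be removed for every non-exponential activation. For polynomial activations we have shown only a loss of linear stability. Two-dimensional inputs and general non-smooth activations remain open.
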